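\documentclass[11pt]{article}

\usepackage[british]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\Fut}{\mathbf F}
\newcommand{\Past}{\mathbf P}
\newcommand{\Gl}{\mathbf G}
\newcommand{\Hist}{\mathbf H}
\newcommand{\UM}{\blacksquare}
\newcommand{\link}{\mathit{link}}
\newcommand{\level}{\mathit{level}}
\newcommand{\side}{\mathit{side}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\acc}{\mathit{acc}}

\title{A short proof of the EXPTIME lower bound for\\ higher-dimensional Minkowski spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hirsch and McLean's theorem that validity in the basic temporal logic of Minkowski spacetime is EXPTIME-hard when there are at least two space dimensions. It covers lightspeed-or-slower and slower-than-light accessibility, reflexive or irreflexive. It also covers their general theorem on transitive, confluent frames that contain a suitable copy of the infinite binary tree. The reduction consists of four kinds of implication, which transcribe the definition of an alternating Turing machine. The geometry consists of drawing a tree with overlapping balls, and needs no calculation.
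\end{abstract}

\section{Introduction}

In special relativity, the future of an event consists of the events that a signal from it can reach. This ordering is not linear, and its structure depends on the dimension of space. It is natural to ask how hard it is to reason about it using just the past and future tenses.

With $m$ space dimensions, an event is a pair $(\bar x,t)\in\reals^m\times\reals$. The \emph{lightspeed-or-slower} relation $<$ and the \emph{slower-than-light} relation $\prec$ are given, in terms of the Euclidean norm, by
\begin{align*}
(\bar x,t_1)<(\bar y,t_2)&\iff t_1<t_2\text{ and }\|\bar x-\bar y\|\leq t_2-t_1,\\
(\bar x,t_1)\prec(\bar y,t_2)&\iff \|\bar x-\bar y\|< t_2-t_1.
\end{align*}
These relations and their reflexive closures $\leq$ and $\preceq$ give four \emph{Minkowski frames} on $\reals^{m+1}$. \emph{Temporal formulas} are those of propositional logic extended by Prior's operators $\Fut$ and $\Past$. In a Kripke frame $(V,<)$ with a valuation, $\Fut\varphi$ is true at $x$ if $\varphi$ is true at some $y>x$, and $\Past\varphi$ is true at $x$ if $\varphi$ is true at some $y<x$. The duals of $\Fut$ and $\Past$ are written $\Gl$ and $\Hist$.

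The future-only logics of $\leq$ and $\prec$ were determined by Goldblatt \cite{Gol80} and by Shapirovsky and Shehtman \cite{SS03}, respectively; neither depends on $m\geq1$. Suzuki \cite{Suz26} has recently extended these results to strong completeness. With both tenses and $m=1$, all four validity problems are PSPACE-complete \cite{HR18,HM18}. For $m=2$, Hirsch and Reynolds conjectured that the logic of $<$ is undecidable \cite{HR18}. The best lower bound we know of for $m\geq2$ is EXPTIME-hardness, due to Hirsch and McLean \cite{HM22}, and we know of no earlier proof of it other than theirs.

That proof has two parts. The first is a general theorem on transitive, confluent frames containing a copy of the binary tree \cite[Theorem~3.1]{HM22}. It recodes the game tree of Chlebus's corridor-tiling game \cite{Chl86} as a binary tree, and describes the result, together with a binary move counter, by twenty families of formulas. The second part places the tree in a spacelike plane, among infinitely many forbidden rays \cite[Theorem~4.2]{HM22}. The placement is verified using a lemma on circles, numerical estimates and self-similarity.

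In this paper we reprove both theorems in full, simplifying each part.
\begin{itemize}
\item We write down the rules that generate the accepting configurations of an alternating machine, and ask whether they \emph{entail} acceptance of the input. Then no computation has to be extracted from an arbitrary model. Consequently we need no counter, and no formulas saying that labels are unique or that successors exist.
\item We allow the nodes of the tree to lie at different times. The future of each node cuts out a ball in the hyperplane $t=0$, so it is enough to find balls whose pattern of intersections is the tree. These can be chosen one level at a time.
\end{itemize}
The only external result used is the textbook equality of EXPTIME and alternating polynomial space \cite{CKS81}.

Several ideas are borrowed. From \cite{HM22} we keep the two-part plan, the use of $\Gl\Hist$ as a universal modality, the step between nodes through a common future point, and the cyclic labels that tell children from parents. Describing an alternating machine cell by cell in a modal language goes back to Fischer and Ladner \cite{FL79}; for EXPTIME lower bounds arising from a universal modality, see Hemaspaandra \cite{Hem96}. The correspondence between events and balls is well known \cite{Mey93,SS05}. So is the representation of finite planar graphs by discs \cite{Koe36}, which Scheinerman connected with containment orders of discs \cite{Sch91}.

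Section~\ref{sec:machines} fixes our conventions for machines. Section~\ref{sec:reduction} proves the general result (Theorem~\ref{thm:main}), and Section~\ref{sec:minkowski} deduces the result for spacetime (Theorem~\ref{thm:spacetime}). Section~\ref{sec:problems} records two questions.

\section{Alternating Turing machines}\label{sec:machines}

In this section we recall the problem from which we reduce. Throughout, hardness refers to polynomial-time many-one reductions.

\smallskip
\noindent\emph{Machines.} A machine $M$ has one tape, a finite alphabet $\Gamma$ including a blank, and a finite set $Q$ of states, one of them initial. Each state is of exactly one kind: \emph{final}, \emph{existential} or \emph{universal}. There are two transition functions
\[\tau_0,\tau_1\colon Q\times\Gamma\to Q\times\Gamma\times\{\text{left},\text{stay},\text{right}\},\]
so each configuration $C$ has two successors $C^0$ and $C^1$, which may coincide. A configuration, or a pair in $Q\times\Gamma$, is of the same kind as its state.

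\smallskip
\noindent\emph{Acceptance.} The \emph{accepting} configurations form the least set $A$ obeying these rules.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} If $C$ is final, then $C\in A$.
\item\label{A2} If $C$ is existential, and $C^0\in A$ or $C^1\in A$, then $C\in A$.
\item\label{A3} If $C$ is universal, and $C^0\in A$ and $C^1\in A$, then $C\in A$.
\end{enumerate}
The machine accepts an input $w$ if its initial configuration $I_w$ is accepting.

\begin{theorem}[Chandra, Kozen and Stockmeyer \cite{CKS81}]\label{thm:cks}
For every language $L$ in EXPTIME there are a machine $M$ and a polynomial $p$ such that $M$ accepts exactly the words in $L$, and every run on an input $w$ stays within the first $p(|w|)$ cells.
\end{theorem}

Our format is the usual normal form. Several tapes become tracks of one tape, a choice among several moves becomes a sequence of binary choices, and a halted machine idles forever. A rejecting halting state counts as existential; its configurations are not accepting, because $A$ is least.

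\smallskip
\noindent\emph{Configurations.} Fix $M$ and $w$, and let $n=p(|w|)+|w|+3$. We may keep only the first $n$ cells and join them in a loop, since no run crosses the join. A configuration is then a function $C$ from $\Z_n$ to $\Sigma=\Gamma\cup(Q\times\Gamma)$ that has a value in $Q\times\Gamma$ at exactly one cell, the position of the head. One step changes a cell only if the head is on it or moves onto it from a neighbouring cell. So there are functions $\delta_0,\delta_1\colon\Sigma^3\to\Sigma$, depending only on $M$, such that
\begin{equation}\label{eq:local}
C^d(i)=\delta_d\bigl(C(i-1),C(i),C(i+1)\bigr)\qquad(i\in\Z_n,\ d\in\{0,1\}).
\end{equation}

\section{Reduction from alternating machines}\label{sec:reduction}

In this section we fix a machine $M$ as in Theorem~\ref{thm:cks} and compute from each input $w$ a formula $\phi_w$. On any frame satisfying the hypotheses of Theorem~\ref{thm:main}, this formula will be valid exactly when $M$ accepts $w$.

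Let $\B=\{0,1\}^*$ be the infinite binary tree, with the empty string $\varepsilon$ as its root. The children of $s$ are $s0$ and $s1$, and two nodes are \emph{adjacent} if one is a child of the other. A frame $(V,<)$ is \emph{confluent} if any two points with a common predecessor have a common successor. In this section $<$ is not assumed to be irreflexive.

\begin{theorem}\label{thm:main}
Let $(V,<)$ be a transitive, confluent frame. Suppose that a map $s\mapsto s'$ from $\B$ to $V$ and a set $\Lambda\subseteq V$ satisfy, for all distinct $s,u\in\B$,
\begin{equation}\label{cond}
s\text{ and }u\text{ are adjacent}\iff\exists z\in\Lambda\ (s'<z\text{ and }u'<z).
\end{equation}
Then validity and satisfiability of temporal formulas over $(V,<)$ are both EXPTIME-hard.
\end{theorem}

Theorem~3.1 of \cite{HM22} is the case in which $\Lambda$ consists of the points with no predecessor in a given `forbidden' set $F\subseteq V$.

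Condition~\eqref{cond} makes the map injective. Indeed, suppose $s'=u'$ and $|u|\leq|s|$. Since $s0$ is adjacent to $s$, by~\eqref{cond} it is adjacent to $u$. As $u$ is shorter than $s0$, this forces $u=s$.

We use the following propositional variables, listed with their intended meanings.
\begin{enumerate}[label=(\roman*)]
\item $\link$: the point belongs to $\Lambda$.
\item $\level_j$, for $j\in\Z_3$: the point is a node whose length is $j$ modulo $3$.
\item $\side_d$, for $d\in\{0,1\}$: the point is a node whose last bit is $d$.
\item $\cell_i(a)$, for $i\in\Z_n$ and $a\in\Sigma$: the configuration at this node has $a$ in cell $i$.
\item $\acc$: the configuration at this node is accepting.
\end{enumerate}
For a configuration $C$, write $[C]$ for $\bigwedge_{i\in\Z_n}\cell_i(C(i))$. Define $\UM\varphi:=\Gl\Hist\varphi$ and, for $d\in\{0,1\}$,
\[
\Box_d\varphi:=\bigwedge_{j\in\Z_3}\Bigl(\level_j\to\Gl\bigl(\link\to\Hist(\level_{j+1}\wedge\side_d\to\varphi)\bigr)\Bigr).
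\]
Given any valuation, write $x\mathrel{R_d}y$ if $x$ and $y$ have a common successor satisfying $\link$ and, for some $j$, we have $x\models\level_j$ and $y\models\level_{j+1}\wedge\side_d$. Then $\Box_d$ is the box of $R_d$: the formula $\Box_d\varphi$ holds at $x$ exactly when $\varphi$ holds at all $y$ with $x\mathrel{R_d}y$.

Let $\theta$ be the conjunction of the following implications, for all $i\in\Z_n$. They transcribe \eqref{eq:local} and \ref{A1}--\ref{A3}.
\begin{enumerate}[label=\Roman*]
\item\label{f:step} For all $a,b,c\in\Sigma$ and $d\in\{0,1\}$:
\[\cell_{i-1}(a)\wedge\cell_i(b)\wedge\cell_{i+1}(c)\to\Box_d\,\cell_i(\delta_d(a,b,c)).\]
\item\label{f:final} For all final $a\in Q\times\Gamma$:
\[\cell_i(a)\to\acc.\]
\item\label{f:ex} For all existential $a\in Q\times\Gamma$:
\[\cell_i(a)\wedge(\Box_0\acc\vee\Box_1\acc)\to\acc.\]
\item\label{f:univ} For all universal $a\in Q\times\Gamma$:
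\[\cell_i(a)\wedge\Box_0\acc\wedge\Box_1\acc\to\acc.\]
\end{enumerate}
Finally, put
\[\phi_w:=\UM\theta\to\UM([I_w]\to\acc).\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $M$ is fixed, $\theta$ has $O(n)$ conjuncts, each with a bounded number of symbols. So $\phi_w$ can be computed from $w$ in polynomial time. We show that $M$ accepts $w$ if and only if $\phi_w$ is valid over $(V,<)$. By Theorem~\ref{thm:cks}, this proves hardness of validity. Hardness of satisfiability follows by using $\neg\phi_w$, since EXPTIME is closed under complement.

\smallskip
\emph{If $M$ accepts $w$, then $\phi_w$ is valid:} Take any valuation and any point $r\models\UM\theta$. Let $U$ be the set of points that have a common successor with $r$. For every $\psi$, we have $r\models\UM\psi$ exactly when $\psi$ holds throughout $U$. In particular $\theta$ holds throughout $U$.

The set $U$ is closed under $R_0$ and $R_1$. For if $x\in U$ and $x\mathrel{R_d}y$, then there are $z_1>r,x$ and $z_2>x,y$. By confluence $z_1$ and $z_2$ have a common successor, and by transitivity it is a successor of both $r$ and $y$.

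Call a configuration $C$ \emph{good} if $[C]\to\acc$ holds throughout $U$. We check that the set of good configurations obeys \ref{A1}--\ref{A3}. Let $x\in U$ satisfy $[C]$. By \ref{f:step} and~\eqref{eq:local}, every $R_d$-successor of $x$ satisfies $[C^d]$. These successors lie in $U$, so if $C^d$ is good then $x\models\Box_d\acc$. Now suppose that $C$ is final, or existential with a good successor, or universal with both successors good. Then \ref{f:final}, \ref{f:ex} or \ref{f:univ} respectively, with $i$ the position of the head and $a=C(i)$, gives $x\models\acc$. So $C$ is good.

The accepting configurations form the least set obeying these rules, so they are all good. In particular $I_w$ is good, that is, $r\models\UM([I_w]\to\acc)$.

\smallskip
\emph{If $M$ does not accept $w$, then $\phi_w$ is not valid:} Label $\B$ with configurations by setting $C_\varepsilon=I_w$ and $C_{sd}=(C_s)^d$. Give the variables their intended meanings: $\link$ holds exactly on $\Lambda$, all other variables are false outside the image of $\B$, and
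\begin{align*}
s'\models\level_j&\iff|s|\equiv j\pmod 3, & s'\models\cell_i(a)&\iff C_s(i)=a,\\
s'\models\side_d&\iff s\text{ ends in }d, & s'\models\acc&\iff C_s\text{ is accepting}.
\end{align*}
This is well defined, by injectivity.

By~\eqref{cond} we have $s'\mathrel{R_d}(sd)'$. Conversely, any $R_d$-successor of $s'$ has the form $u'$, where $u$ ends in $d$ and $|u|\equiv|s|+1\pmod 3$. The congruence shows that $u$ is neither $s$ nor the parent of $s$. By~\eqref{cond}, then, $u$ is a child of $s$, and so $u=sd$. Hence for every $\psi$,
\[s'\models\Box_d\psi\iff(sd)'\models\psi.\]
It follows that \ref{f:step} holds at each $s'$ by~\eqref{eq:local}, and that \ref{f:final}--\ref{f:univ} hold there by \ref{A1}--\ref{A3}. At all other points their antecedents are false. So $\theta$, and therefore $\UM\theta$, holds everywhere.

On the other hand, $[I_w]\to\acc$ fails at $\varepsilon'$. By~\eqref{cond} the point $\varepsilon'$ has a successor, so $\UM([I_w]\to\acc)$ also fails at $\varepsilon'$. Thus $\varepsilon'\not\models\phi_w$.
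\end{proof}

\section{Minkowski spacetime frames}\label{sec:minkowski}

In this section we verify~\eqref{cond} for the Minkowski frames, taking $\Lambda$ to be the hyperplane $t=0$. All that is needed is the arrangement of balls in Figure~\ref{fig:balls}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.5,disc/.style={draw=black,fill=blue,fill opacity=0.1}]
\path[disc] (0,0) circle (1);
\foreach \angA in {40,140}{
  \path[disc] (\angA:1) circle (0.55);
  \foreach \angB in {-45,45}{
    \path[disc] (\angA:1) ++({\angA+\angB}:0.55) circle (0.26);
    \foreach \angC in {-45,45}{
      \path[disc] (\angA:1) ++({\angA+\angB}:0.55) ++({\angA+\angB+\angC}:0.26) circle (0.12);
    }
  }
}
\node at (0,-0.25) {$D_\varepsilon$};
\node at (140:0.73) {$D_0$};
\node at (40:0.73) {$D_1$};
\end{tikzpicture}
\caption{\label{fig:balls}Four levels of the construction for $m=2$. Each child is a small ball centred on the boundary of its parent.}
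\end{figure}

\begin{lemma}\label{lem:balls}
Let $m\geq2$. There are closed balls $D_s\subseteq\reals^m$ of positive radius, for $s\in\B$, such that for distinct $s$ and $u$, the interiors of $D_s$ and $D_u$ meet if $s$ and $u$ are adjacent, and $D_s\cap D_u=\emptyset$ otherwise.
\end{lemma}

\begin{proof}
We choose the balls level by level, starting with any ball $D_\varepsilon$. Call a boundary point of a ball \emph{exposed} if it lies in no other ball chosen so far. We maintain that every ball of the latest level has an exposed point.

Let $D_s$ be a ball of the latest level. Only finitely many balls have been chosen, so the exposed points of $D_s$ form a nonempty relatively open subset of its boundary sphere. Since $m\geq2$, this sphere has no isolated points. We can therefore pick two distinct exposed points to be the centres of $D_{s0}$ and $D_{s1}$.

Do this for every $s$ of the latest level. The finitely many new centres are distinct, and each lies in no old ball except its parent. So for a small enough radius, the new balls are pairwise disjoint, and each meets no old ball except its parent. Each new ball is centred on the boundary of its parent, so their interiors meet. Its farthest point from the parent's centre lies outside the parent, and so is exposed.
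\end{proof}

\begin{theorem}\label{thm:spacetime}
Let $m\geq2$, and equip $\reals^{m+1}$ with any of the relations $<$, $\leq$, $\prec$, $\preceq$. Then validity and satisfiability of temporal formulas over this frame are EXPTIME-hard.
\end{theorem}

\begin{proof}
The frame is transitive by the triangle inequality. It is confluent because any two events precede $(\bar 0,t)$ for large enough $t$.

Let the ball $D_s$ of Lemma~\ref{lem:balls} have centre $\bar c_s$ and radius $\rho_s$. Put
\[s'=(\bar c_s,-\rho_s)\qquad\text{and}\qquad\Lambda=\reals^m\times\{0\}.\]
For $<$ and $\leq$, an event $(\bar x,0)$ is a successor of $s'$ exactly when $\bar x\in D_s$. For $\prec$ and $\preceq$, it is a successor exactly when $\bar x$ is in the interior of $D_s$. In each case Lemma~\ref{lem:balls} gives~\eqref{cond}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Open problems}\label{sec:problems}

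\begin{enumerate}[label=(\arabic*)]
\item Our argument gives no upper bound. Is the temporal logic of any of the four Minkowski frames decidable when $m\geq2$? This question comes from \cite{HR18,HM22} and, as far as we know, remains open.
\item The formulas $\phi_w$ nest temporal operators only four deep, but their number of variables grows with $w$. For $m\geq2$, does the lower bound hold for formulas in a single variable?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CKS81} Chandra, A.~K., D.~C. Kozen and L.~J. Stockmeyer, \emph{Alternation}, Journal of the ACM \textbf{28} (1981), pp.~114--133.

\bibitem{Chl86} Chlebus, B.~S., \emph{Domino-tiling games}, Journal of Computer and System Sciences \textbf{32} (1986), pp.~374--392.

\bibitem{FL79} Fischer, M.~J. and R.~E. Ladner, \emph{Propositional dynamic logic of regular programs}, Journal of Computer and System Sciences \textbf{18} (1979), pp.~194--211.

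\bibitem{Gol80} Goldblatt, R., \emph{Diodorean modality in Minkowski spacetime}, Studia Logica \textbf{39} (1980), pp.~219--236.

\bibitem{Hem96} Hemaspaandra, E., \emph{The price of universality}, Notre Dame Journal of Formal Logic \textbf{37} (1996), pp.~174--203.

\bibitem{HM18} Hirsch, R. and B.~McLean, \emph{The temporal logic of two-dimensional Minkowski spacetime with slower-than-light accessibility is decidable}, Advances in Modal Logic \textbf{12} (2018), pp.~347--366.

\bibitem{HM22} Hirsch, R. and B.~McLean, \emph{EXPTIME-hardness of higher-dimensional Minkowski spacetime}, Advances in Modal Logic \textbf{14} (2022). arXiv:2206.06866.

\bibitem{HR18} Hirsch, R. and M.~Reynolds, \emph{The temporal logic of two dimensional Minkowski spacetime is decidable}, The Journal of Symbolic Logic \textbf{83} (2018), pp.~829--867.

\bibitem{Koe36} Koebe, P., \emph{Kontaktprobleme der konformen Abbildung}, Ber. S\"achs. Akad. Wiss. Leipzig, Math.-Phys. Kl. \textbf{88} (1936), pp.~141--164.

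\bibitem{Mey93} Meyer, D.~A., \emph{Spherical containment and the Minkowski dimension of partial orders}, Order \textbf{10} (1993), pp.~227--237.

\bibitem{Sch91} Scheinerman, E.~R., \emph{A note on planar graphs and circle orders}, SIAM Journal on Discrete Mathematics \textbf{4} (1991), pp.~448--451.

\bibitem{SS03} Shapirovsky, I. and V.~Shehtman, \emph{Chronological future modality in Minkowski spacetime}, Advances in Modal Logic \textbf{4} (2003), pp.~437--460.

\bibitem{SS05} Shapirovsky, I. and V.~Shehtman, \emph{Modal logics of regions and Minkowski spacetime}, Journal of Logic and Computation \textbf{15} (2005), pp.~559--574.

\bibitem{Suz26} Suzuki, S., \emph{Strong completeness of causal and chronological future modal logics in Minkowski spacetime}, preprint (2026). arXiv:2612.44431.

\end{thebibliography}

\end{document}
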